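# Expansions of Arbitrary Order for High-Frequency Option Data with Rough Volatility and Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We expand, to any order, the high-frequency increments of the conditional characteristic function of an Itô semimartingale over a short horizon $T$. We assume $N$ layers of dynamics with finite moments of all orders. Volatility and jump intensity may be rough with index $H\le 1/2$. Jumps may have any activity, and their sizes may be stochastic but not rough. The remainder of every increment is $O_p(T^{NH})$. In root mean square over a window of length comparable to $T$, sampled at step $\Delta$, it is $O_p(T^{NH}(\sqrt{\Delta/T}+\Delta/T^{3/2}))$, where the last summand is absent for continuous prices. The rates $T^{NH}$ and $T^{NH}\sqrt{\Delta/T}$ cannot be improved. Under these assumptions, the result sharpens the expansion of Chong and Todorov and extends it to rough volatility. Two examples show that their formula omits terms when the jump intensity or the jump sizes are stochastic.

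## 1. Introduction

Options with only days left to expiry are now quoted throughout the trading day. By the spanning formula of Carr and Madan (2001), a cross-section of such options determines the risk-neutral characteristic function
$$\mathcal L_{t,T}(u)=\mathbb E_t\big[e^{\mathrm iu(x_{t+T}-x_t)/\sqrt T}\big]$$
of the log-price $x$. Following one expiry date through time therefore gives the increments
$$\mathcal L_{t,T}(u)-\mathcal L_{t-\Delta,T+\Delta}(u).\tag{1.1}$$
They are the input for option-based estimators of volatility of volatility and leverage (Chong and Todorov, 2024).

Chong and Todorov (2025a), henceforth CT, expand (1.1) for deep Itô semimartingales. These are processes whose coefficients are again Itô semimartingales, down to $N\ge3$ hidden layers. Theorem 3.1 of CT gives an explicit leading part, unspecified terms of order $\sqrt\Delta\,T$, and the error
$$O_p(T^{N/2})+o_p(\sqrt\Delta\,T+\Delta/\sqrt T).\tag{1.2}$$
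The first summand does not shrink with $\Delta$, and the second does not improve with $N$. Rough volatility is left open in CT.

This paper addresses all three points. For $N$ layers with roughness $H\in(0,1/2]$ and moments of all orders, Theorem 3.1 gives an expansion in which every term is explicit. The remainder of each increment is $O_p(T^{NH})$. Its root mean square over a window of length comparable to $T$ is
$$O_p\big(T^{NH}(\sqrt{\Delta/T}+\Delta/T^{3/2})\big).\tag{1.3}$$
For $H=1/2$ and $N=3$, this is $O_p(\sqrt\Delta\,T+\Delta)$, however small $\Delta$ is. In the same case, (1.2) exceeds the size $\sqrt\Delta$ of the increment itself once $\Delta\ll T^3$.

Theorem 3.3 shows that averaging is necessary for this gain. It also shows that (1.3) is optimal when $\Delta=O(T^2)$.

Our expansion differs from that of CT already above their stated error. Proposition 3.4 gives two models that satisfy their assumptions but not their formula. One has a stochastic jump intensity and the other a stochastic jump size.

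Our hypotheses and those of CT are not nested. We allow rough layers and put no bound on the jump activity. On the other hand, we impose moment bounds instead of local bounds. We also require the jump intensity to be as deep as the volatility and to be driven by the same random measure.

There is a larger literature on expansions at a single date. For Itô semimartingales, see Jacod and Todorov (2014) and Todorov (2021). Chong and Todorov (2025b) reach second order under rough volatility. Bandi, Renò and Svaluto-Ferro (2025) reach any order for Brownian and compound Poisson drivers. Differencing the error bounds of such expansions does not give the factor $\sqrt{\Delta/T}$.

We borrow two ideas from earlier work. The first is to iterate Itô's formula around frozen or forward characteristics, as in Alòs (2012), Lorig, Pagliarani and Pascucci (2014), and Alòs, Gatheral and Radoičić (2020). The second is to turn a Volterra process into a semimartingale by stopping its integral, as in Viens and Zhang (2019) and Chong and Todorov (2025b). We add a class of terms that is closed under this iteration even for stochastic jump sizes, together with a martingale estimate of the remainder that is uniform in the frequency.

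Section 2 sets up the model. Section 3 contains the expansion, its optimality and the comparison with CT. Section 4 treats option-based volatility estimators. The proofs are in Section 5, and two technical lemmas are in the appendix.

## 2. Model and Assumptions

We work on a filtered probability space satisfying the usual conditions. Let $W$ be a $d$-dimensional Brownian motion. Let $\mu$ be an integer-valued random measure with compensator $\lambda(s,z)\,ds\,F(dz)$, and let $\hat\mu$ be its compensated version. The log-price is
$$dx_s=\alpha_s\,ds+\sigma_s\cdot dW_s+\int\gamma(s,z)\,\hat\mu(ds,dz).$$
Jump sizes are measured by a function $J>0$ with $\int J^p\,dF<\infty$ for all $p\ge2$.

Fix $t>0$, $K,U\ge1$ and $H\in(0,1/2]$. Let $T$ be so small that $KT\le t$ and $(K+1)T\le1$. Put
$$\tau=t+T,\qquad s_0=t-KT,\qquad \bar x=x-x_{s_0},\qquad \kappa(y)=y^{H-1/2}.$$
Options expiring at $\tau$ are observed at the times $t_i=t-i\Delta$, with remaining life $T_i=T+i\Delta$, for $i=0,\dots,I$. The only restriction on $\Delta>0$ and $I\ge1$ is $I\Delta\le KT$.

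### 2.1. Processes of Finite Depth

Our objects are jointly measurable families. They are indexed by $T$ and by finitely many dates, marks $z$ and auxiliary variables. We write $A\lesssim B$ if
$$A\le CB\prod(1+J(z))^q,$$
where the product runs over the marks among the indices. The constants $C$ and $q$ do not depend on the indices, but may depend on the order of a moment.

A deterministic positive measure $m$ on some of the indices is *admissible* if $\int\prod(1+J(z))^q\,dm\lesssim1$ for every $q$. For example, $J^2\,dF$ is admissible.

**Definition 2.1.** Let $f$ be a family of adapted processes on $[s_0,\rho]$. We call $\rho\le\tau$ its *date*.

1. The family has *depth* $0$ if $\sup_s\|f_s\|_p\lesssim1$ for all $p<\infty$. It has *depth* $n\ge1$ if, in addition,
$$df_r=b^f(r)_r\,dr+c^f(r)_r\cdot dW_r+\int j^f(r,z)_r\,\hat\mu(dr,dz),$$
where, for $r<\rho$, the processes $b^f(r)$, $c^f(r)$, $j^f(r,z)$ have date $r$, and
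$$\frac{b^f(r)}{\kappa(\rho-r)^2},\qquad\frac{c^f(r)}{\kappa(\rho-r)},\qquad\frac{j^f(r,z)}{J(z)}$$
have depth $n-1$.
2. A real family of depth $n$ is *tame* if $n=0$, or if $b^f(r)$ and $c^f(r)$ themselves have depth $n-1$ and $j^f(r,z)/J(z)$ is tame of depth $n-1$.
3. A real family of depth $n$ is *positive* if $f\ge0$ and, when $n\ge1$, the process $f+j^f(r,z)$ on $[s_0,r]$ is positive of depth $n-1$.

Stochastic integrands are taken in predictable versions. We call $c^f(r)_s$ the *forecast* at time $s$ of the coefficient at time $r$, and likewise for $b^f$ and $j^f$. Forecasts are part of the specification of $f$. They are real if $f$ is real, and they need not be conditional expectations. Lemma A.1 gives the forecasts for sums, integrals and products.

Tameness says that a process and its jump sizes are not rough. Positivity says that jumps cannot make it negative.

### 2.2. Assumptions for Main Theorem

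**Assumption A.** For some $N\ge1$, the process $\bar x$ on $[s_0,\tau]$ is tame of depth $N+1$. Moreover, $\lambda(r,z)$ is the terminal value of a positive process of depth $N$ with date $r$.

We denote the forecasts by $\alpha(r)_s$, $\sigma(r)_s$, $\gamma(r,z)_s$ and $\lambda(r,z)_s$. If $\gamma(r,z)=\gamma(z)$ is deterministic, we always use the constant forecast.

**Example 2.2 (deep Itô semimartingales).** Take $H=1/2$ and forecast every coefficient by its current value. Assumption A then says that $x$ is a special deep Itô semimartingale with $N$ hidden layers in the sense of CT, and that $\lambda$ has $N-1$ hidden layers, subject to the moment and positivity conditions.

**Example 2.3 (fractional layers).** Let each layer but the last have the form
$$f_r=f^0_r+\int_0^r g(r,y)\,(b_y\,dy+c_y\cdot dW_y)+\int_0^r\!\!\int j(y,z)\,\hat\mu(dy,dz).$$
Here $f^0$ and $g$ are deterministic, $|g(r,y)|\le C\kappa(r-y)$, and $b,c,j$ belong to the next layer. Require $g$ to be bounded for $\gamma$, for the jump coefficient of $\gamma$, and so on. Forecast $f_r$ at time $s$ by stopping the integrals at $s$. Assumption A holds whenever these forecasts satisfy the moment and positivity conditions.

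**Example 2.4 (rough Bergomi).** Let $dx=-\frac12\sigma^2ds+\sigma\,dW^1$ and $\sigma_r=\sigma(r)_r$, where
$$\sigma(r)_s=\sigma^0_r\exp\Big(\int_0^s\kappa(r-y)\,\eta\cdot dW_y\Big),$$
$\sigma^0$ is bounded and deterministic, and $\eta\in\mathbb R^d$. The coefficients of $\sigma(r)$ at time $s$ are $\sigma(r)_s$ times $\kappa(r-s)\eta$ and $\frac12\kappa(r-s)^2|\eta|^2$. By induction and Lemma A.1, Assumption A holds for every $N$.

## 3. The Main Expansion Theorem

Put $L_s(v)=\mathbb E_s[e^{\mathrm iv(x_\tau-x_s)}]$. For any random function $Q_s(v)$, write
$$Q_i(u)=Q_{t_i}(u/\sqrt{T_i}),\qquad\Delta_iQ(u)=Q_{i-1}(u)-Q_i(u).$$
Thus $\Delta_iL(u)$ is the increment studied in CT, and $\Delta_1L(u)$ is (1.1). For random functions $\xi_1,\dots,\xi_I$, let
$$\operatorname{rms}(\xi)=\Big(\frac1I\sum_{i=1}^I\sup_{|u|\le U}|\xi_i(u)|^2\Big)^{1/2}.$$

### 3.1. The Terms of the Expansion

Write $v=w/\sqrt T$ with $|w|\le U$, and let $\phi(y)=T(e^{\mathrm ivy}-1-\mathrm ivy)$. For $0\le n\le N$, a *term of depth $n$* with date $\rho$ is a process on $[s_0,\rho]$ of the form
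$$G=f\,e^{\mathrm ivX+\Psi},\qquad\Psi=\mathrm iwa-\frac{w^2}2\beta+\int\phi(Y^e)\,\ell^e\,\pi(de),\tag{3.1}$$
with the following data:

- $X$ is tame of depth $n+1$.
- $f$ is a polynomial in $w$ whose coefficients have depth $n$.
- $a$ is real of depth $n$, while $\beta$ and $\ell^e$ are positive of depth $n$.
- Each label $e$ carries a mark $z_e$. The process $Y^e/J(z_e)$ is tame of depth $n$, and $J(z_e)^2\pi(de)$ is admissible.

Apart from $f$, the data do not depend on $w$. A term of depth $-1$ is like one of depth $0$, except that $X$ need only be real of depth $0$. In all cases $\operatorname{Re}\Psi\le0$.

For a term of depth $n\ge1$, define the forecast Lévy exponent of $X$ by
$$\psi^X(r)=\mathrm iv\,b^X(r)-\frac{v^2}2|c^X(r)|^2+\frac1T\int\phi\big(j^X(r,z)\big)\lambda(r,z)F(dz).$$
The *frozen term* is
$$\hat G_s=G_s\exp\int_s^\rho\psi^X(r')_s\,dr'.$$
It approximates $\mathbb E_s[G_\rho]$. The error is governed by the drift of $\hat G$, which we now write down.

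Fix $r<\rho$. On $[s_0,r]$, the exponent $\Psi+\int_r^\rho\psi^X(r')\,dr'$ again has the form (3.1). Indeed, we add $T^{-1/2}\int_r^\rho b^X(r')\,dr'$ to $a$ and $T^{-1}\int_r^\rho|c^X(r')|^2dr'$ to $\beta$. We also add labels $e=(r',z)$, $r<r'<\rho$, with
$$Y^e=j^X(r',z),\qquad\ell^e=\lambda(r',z),\qquad\pi(de)=T^{-1}dr'F(dz).$$

Let $D=(f,a,\beta,(Y^e),(\ell^e))$ be the enlarged data, and let $A(D)=fe^{\Psi}$ be computed from them. The first two derivatives of $A$ in a direction $\dot D$ are
$$A'(D)[\dot D]=(\dot f+f\Psi')e^\Psi,\qquad A''(D)[\dot D]=(2\dot f\Psi'+f\Psi'^2+f\Psi'')e^\Psi,$$
where
$$\Psi'=\mathrm iw\dot a-\frac{w^2}2\dot\beta+\int\big(\phi'(Y)\dot Y\ell+\phi(Y)\dot\ell\big)d\pi,\qquad\Psi''=\int\big(\phi''(Y)\dot Y^2\ell+2\phi'(Y)\dot Y\dot\ell\big)d\pi.\tag{3.2}$$

Let $b$, $c_l$ and $j_z$ list the forecasts of the time-$r$ drift, $W^l$-coefficient and jump coefficient of the entries of $D$. For the integrals added to $a$ and $\beta$, these are taken under the integral sign. On $[s_0,r]$, define
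$$\begin{aligned}
\mathcal G_1G(r)&=e^{\mathrm ivX}\Big\{\mathrm iv\sum_lc^X_l(r)A'(D)[c_l]+\int\big(e^{\mathrm ivj^X(r,z)}-1\big)A'(D)[j_z]\,\lambda(r,z)F(dz)\Big\},\\
\mathcal G_2G(r)&=e^{\mathrm ivX}\Big\{A'(D)[b]+\frac12\sum_lA''(D)[c_l]\\
&\qquad\qquad+\int e^{\mathrm ivj^X(r,z)}\int_0^1(1-\theta)A''(D+\theta j_z)[j_z]\,d\theta\,\lambda(r,z)F(dz)\Big\}.
\end{aligned}\tag{3.3}$$

Outside the exponent $\Psi$, substitute
$$\begin{gathered}
\phi(y)=-w^2y^2\int_0^1(1-\theta)e^{\mathrm iv\theta y}d\theta,\qquad\phi'(y)=-w^2y\int_0^1e^{\mathrm iv\theta y}d\theta,\\
\phi''(y)=-w^2e^{\mathrm ivy},\qquad e^{\mathrm ivy}-1=\mathrm ivy\int_0^1e^{\mathrm iv\theta y}d\theta.
\end{gathered}\tag{3.4}$$
Then absorb every resulting factor $e^{\mathrm iv(\cdot)}$ into $e^{\mathrm ivX}$. This step is what allows stochastic jump sizes. A factor $e^{\mathrm iv\gamma}$ varies by order one over a time span $T$, so it cannot be treated as slowly varying.

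After this step, both expressions in (3.3) are integrals of terms with date $r$; see Proposition 5.1.

A *mixture* $\mathcal S$ is a family of terms, each with its own date, together with a deterministic measure $m$ on its indices. It has *mass* $M$ if $m/M$ is admissible. Sums of mixtures are disjoint unions. The mixtures $\mathcal G_1\mathcal S$ and $\mathcal G_2\mathcal S$ are obtained by applying (3.3) to each term and integrating over $r\in(s_0,\rho)$.

Let $\mathcal S_0$ be the single term $e^{\mathrm iv\bar x}$ with date $\tau$, and let $\mathcal S_{-1}$ be empty. With $m_k$ the measure of $\mathcal S_k$, define
$$\mathcal S_k=\mathcal G_1\mathcal S_{k-1}+\mathcal G_2\mathcal S_{k-2},\qquad\Lambda^{(k)}_s(v)=e^{-\mathrm iv\bar x_s}\int\mathbf 1_{\{\rho>s\}}\hat G_s\,dm_k.\tag{3.5}$$
In particular, with $\psi=\psi^{\bar x}$,
$$\Lambda^{(0)}_s=\exp\int_s^\tau\psi(r)_s\,dr.$$
Each $\Lambda^{(k)}_s$, $k<N$, is built from the time-$s$ forecasts by elementary functions and deterministic integrals. It contains no conditional expectation and does not depend on $N$.

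### 3.2. The Expansion and Its Optimality

Put $\delta=I^{-1/2}+\Delta/T^{3/2}$ in general, and $\delta=I^{-1/2}$ if $\gamma\equiv0$.

**Theorem 3.1.** *Under Assumption A, let $0\le n\le N$ and $R^n=L-\sum_{k<n}\Lambda^{(k)}$, so that*
$$\Delta_iL(u)=\sum_{k=0}^{n-1}\Delta_i\Lambda^{(k)}(u)+\Delta_iR^n(u).$$
*Then, for every $p<\infty$,*
$$\Big\|\max_{0\le i\le I}\sup_{|u|\le U}|R^n_i(u)|\Big\|_p\le C_p\,T^{nH},\tag{3.6}$$
$$\big\|\operatorname{rms}(\Delta R^n)\big\|_2\le C\,T^{nH}\delta.\tag{3.7}$$
*The constants do not depend on $T$, $\Delta$ or $I$. They depend on the model only through $d$, $F$, $J$ and the bounds in Assumption A.*

Taking $n=N$ and $I\asymp T/\Delta$ gives (1.3). For $H=1/2$, the rate is
$$\sqrt\Delta\,T^{(N-1)/2}+\Delta\,T^{(N-3)/2}.$$
It contains no pure power of $T$. A mean-square bound is the one needed for realized variances and covariances, by the Cauchy–Schwarz inequality.

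The terms simplify if the jump sizes are deterministic. This case still permits a stochastic Lévy density and common jumps in price, volatility and intensity.

**Proposition 3.2.** *Suppose that Assumption A holds with $N\ge2$ and that $\gamma(r,z)=\gamma(z)$ is deterministic. Let*
$$\mathcal Cf(r)=\mathrm iv\,\sigma(r)\cdot c^f(r)+\int(e^{\mathrm iv\gamma(z)}-1)\,j^f(r,z)\lambda(r,z)F(dz).$$
*Then*
$$\Lambda_s^{(1)}=\Lambda_s^{(0)}\int_s^\tau\!\!\int_r^\tau[\mathcal C\psi(r')](r)_s\,dr'dr.\tag{3.8}$$
*If, moreover, we are in Example 2.2 with $N\ge3$, then, with $h=\tau-s$ and all processes evaluated at $s$,*
$$\begin{aligned}
\sum_{k=0}^2\Lambda^{(k)}_s=e^{h\psi}\Big\{&1+\frac{h^2}2(\mathcal C\psi+b^\psi)+\frac{h^3}6(\mathcal C^2\psi+c^\psi\cdot c^\psi)+\frac{h^4}8(\mathcal C\psi)^2\\
&+\int_0^h\!\!\int e^{\mathrm iv\gamma(z)}\big(e^{yj^\psi(z)}-1-yj^\psi(z)\big)\lambda(s,z)F(dz)\,dy\Big\}.
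\end{aligned}\tag{3.9}$$
*The dot product is taken without conjugation.*

The next result shows that the rate $T^{NH}I^{-1/2}$ is optimal for every $I$. We make no such claim for the summand $\Delta/T^{3/2}$. It is dominated by $I^{-1/2}$ when $\Delta=O(T^2)$.

**Theorem 3.3.** *Fix $N\ge1$, $H\in(0,1/2]$ and $u\ne0$. There is $c>0$ such that, for all small $T$ and all $\Delta,I$ with $I\Delta\le KT$, there are two continuous processes $x^+$ and $x^-$ on one filtered space with the following properties.*

1. *Both satisfy Assumption A, with bounds independent of $T$, $\Delta$ and $I$.*
2. *They coincide up to time $t$, and so do all their forecasts.*
3. *For every $i=1,\dots,I$, we have $\mathbb E|\Delta_iL^+(u)-\Delta_iL^-(u)|\ge c\,T^{NH}I^{-1/2}$.*

Hence no approximation based on the history of the price and its forecasts has a better rate uniformly over the class. With $I=1$, the error $T^{NH}$ is unavoidable for a single prescribed increment.

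### 3.3. Comparison with the Formula of Chong and Todorov

The leading part in CT holds the jump intensity at the same value at both ends of an increment. It also linearizes $e^{\mathrm iv\gamma}$ in the fluctuations of $\gamma$. Each simplification can cause an error larger than (1.2) allows.

**Proposition 3.4.** *Let $(W,B)$ be a two-dimensional Brownian motion, and let $\mu$ be obtained by thinning an independent Poisson measure. Let $dx=dW+\int\gamma\,d\hat\mu$, with either*

*(a) $\gamma(s,z)=z$, $\lambda(s,z)=2+\sin B_s$ and $F(dz)=z^{-2}\mathbf 1_{\{|z|\le1\}}dz$; or*

*(b) $\gamma(s,z)=B_s$, $\lambda\equiv1$ and $F$ a unit point mass.*

*Both models satisfy Assumption 1 of CT for every $N$. For $u>0$ and $\Delta=T^4$, the difference between $\Delta_1L(u)$ and the explicit leading part in Theorem 3.1 of CT has exact order $T^{5/2}$ in probability.*

With $N=6$, that theorem would make this difference $O_p(T^3)$. Both models also satisfy Assumption A, so our Theorem 3.1 supplies the missing terms. In both, the discrepancy has order $\sqrt{\Delta T}$, so it does not conflict with results of CT that allow an error of that size.

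## 4. Application to Option-based Volatility Estimators

The spot variance estimator of Todorov (2019), computed at time $t_i$, is
$$\widehat V_i(u)=-\frac2{u^2}\log|L_i(u)|.$$
In this section, suprema in $u$ run over a compact subset of $(0,U]$, and $T\to0$.

**Theorem 4.1.** *Under Assumption A, with $\Lambda=\sum_{k<N}\Lambda^{(k)}$,*
$$\Delta_i\widehat V(u)=-\frac2{u^2}\Delta_i\log|\Lambda|(u)+E_i(u),$$
*where $\max_i\sup_u|E_i(u)|=O_p(T^{NH})$ and $\operatorname{rms}(E)=O_p(T^{NH}\delta)$.*

For a continuous rough model, the leading term has a simple form.

**Corollary 4.2.** *Let $dx=\alpha\,ds+\sigma\,dW^1$ with*
$$\sigma_r=\sigma_0+\int_0^r\kappa(r-y)\,\eta_y\cdot dW_y,$$
*where $\eta$ is bounded in every $L^p$ on $[0,t+1]$. Suppose that Assumption A holds with $N=2$, with $\sigma$ forecast as in Example 2.3. If $I\asymp T/\Delta$, then*
$$\Delta_i\widehat V(u)=\frac2{H+1/2}\int_{t_i}^{t_{i-1}}(\tau-s)^{H-1/2}\sigma_s\,\eta_s\cdot dW_s+E_i(u),$$
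*where $\operatorname{rms}(E)=O_p\big(T^H\sqrt{\Delta/T}\,(T^H+\sqrt{\Delta/T})\big)$.*

The leading term has order $\sqrt\Delta\,T^{H-1/2}$, whereas increments of $\sigma^2$ have order $\Delta^H$. So for $H<1/2$ and $\Delta\ll T$, option-based increments no longer approximate those of spot variance. They recover its Brownian innovation, scaled by a power of the time to expiry.

## 5. Proofs for Sections 3 and 4

Theorem 3.1 rests on two propositions. The first describes one step of the recursion.

**Proposition 5.1.** *Let $G$ be a term of depth $n\ge1$ with date $\rho$. For $s_0\le s\le\rho$,*
$$\mathbb E_s[G_\rho]=\hat G_s+\int_s^\rho\mathbb E_s\big[\mathcal G_1G(r)_r+\mathcal G_2G(r)_r\big]dr.\tag{5.1}$$
*Moreover, the expressions in (3.3) are mixtures of terms with date $r$, as follows.*

| Expression | Depth | Mass |
|---|---|---|
| $\mathcal G_1G(r)$ | $n-1$ | $T^{-1/2}\kappa(\rho-r)$ |
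| first two summands of $\mathcal G_2G(r)$ | $n-1$ | $\kappa(\rho-r)^2$ |
| last summand of $\mathcal G_2G(r)$ | $n-2$ | $1$ |

*Proof.* **Masses.** Since $\rho-r\le(K+1)T$ and $H>0$,
$$\frac1T\int_r^\rho\kappa(r'-r)^q\,dr'\le C\kappa(\rho-r)^q,\qquad q=1,2.\tag{5.2}$$
By Lemma A.1, the enlarged data $D$ satisfy the conditions after (3.1) with depth $n$ and date $r$.

Each entry of $c_l$ is a deterministic weight times a process of depth $n-1$. The weights are:

- $J(z_e)$ for $Y^e$, by tameness;
- $\kappa(r'-r)$ for $\ell^e$, if $e=(r',z)$ is a new label;
- $\kappa(\rho-r)$ for all other entries, where (5.2) is used for $a$ and $\beta$.

The same holds for $b$, with $\kappa^2$ in place of $\kappa$. For $j_z$, the weight is $J(z)J(z_e)$ for $Y^e$ and $J(z)$ for all other entries.

After the substitution (3.4), every summand under a $\pi$-integral in (3.2) contains exactly two factors from $\{Y^e,\dot Y^e\}$. They turn $\pi(de)$ into the admissible measure $J(z_e)^2\pi(de)$.

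Now move all deterministic weights into the measure, and use (5.2) and $\kappa\ge1$. Then $A'[c_l]$ has mass $\kappa(\rho-r)$, while $A'[b]$ and $A''[c_l]$ have mass $\kappa(\rho-r)^2$. Likewise, $A'[j_z]$ has mass $J(z)$ and $A''[j_z]$ has mass $J(z)^2$.

In $\mathcal G_1$, the factor $v$ contributes $T^{-1/2}$, and $e^{\mathrm ivj^X}-1$ contributes $T^{-1/2}J(z)$. Both $z$-integrals in (3.3) are therefore taken against $J^2dF$. This gives the stated masses.

**Depths.** The remaining prefactors are polynomials in $w$ whose coefficients are products of processes of depth at least $n-1$. They have depth $n-1$ by Lemma A.1.

In the first two rows, the exponent is that of $D$. The new $X$ is the old one plus multiples, with coefficients in $[0,1]$, of at most two processes of the form $Y^e$ or $j^X(r,z)$. It is thus tame of depth $n$, and the term has depth $n-1$.

In the last row, the exponent is that of $D+\theta j_z$. Its $\beta$- and $\ell$-entries are convex combinations of positive processes, so these data satisfy the conditions after (3.1) with depth $n-1$. The new $X$ may also contain multiples of $j^{Y^e}(r,z)$, so it is tame of depth $n-1$. The term has depth $n-2$.

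**The identity.** We have $|\phi(y)|\le U^2y^2/2$, $|\phi'(y)|\le U^2|y|$ and $|\phi''|\le U^2$. By Itô's formula, each $\phi(Y^e)\ell^e$ is an Itô semimartingale. Its martingale part and the variation of its drift have $L^2$-norm $\lesssim J(z_e)^2$. Stochastic integration is a bounded linear map on $L^2$, so it commutes with the integrals over labels and dates. Also,
$$\int_s^\rho\psi^X(r')_s\,dr'=\int_{s_0}^\rho\psi^X(r')_{s\wedge r'}\,dr'-\int_{s_0}^s\psi^X(r)_r\,dr.$$

Itô's formula now gives the time-$r$ coefficients of $e^{-\mathrm ivX}\hat G$. Its Brownian coefficients are $A'(D)[c_l]$. Its jump coefficient is $A(D+j_z)-A(D)=A'(D)[j_z]+Z_z$, where
$$Z_z=\int_0^1(1-\theta)A''(D+\theta j_z)[j_z]\,d\theta.$$
Its drift is
$$-\psi^X(r)A(D)+A'(D)[b]+\frac12\sum_lA''(D)[c_l]+\int Z_z\,\lambda(r,z)F(dz).$$

The drift of $e^{\mathrm ivX}$ is $\psi^X(r)e^{\mathrm ivX}$. On integrating by parts, the two $\psi^X$-terms cancel. The predictable covariation adds $e^{\mathrm ivX}$ times
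$$\mathrm iv\sum_lc^X_l(r)A'(D)[c_l]+\int\big(e^{\mathrm ivj^X(r,z)}-1\big)\big(A'(D)[j_z]+Z_z\big)\lambda(r,z)F(dz).$$
So $\hat G$ has drift $\mathcal G_1G(r)_r+\mathcal G_2G(r)_r$.

We have $\operatorname{Re}\Psi\le0$ along the segment $D+\theta j_z$. Hence, in every $L^p$, the Brownian coefficient of $\hat G$ is $\lesssim T^{-1/2}+\kappa(\rho-r)$ and its jump coefficient is $\lesssim T^{-1/2}J(z)$. Its local martingale part is therefore a square-integrable martingale. Since $\hat G_\rho=G_\rho$, (5.1) follows. ∎

The second proposition controls the increments of conditional expectations of terms.

**Proposition 5.2.** *Consider either a mixture of terms of depth $0$ and mass $M$, or a mixture of terms of depth $-1$ and mass $M\sqrt T$. Suppose that all marks are integrated out, and put*
$$Q_s(v)=e^{-\mathrm iv\bar x_s}\int\mathbf 1_{\{\rho>s\}}\mathbb E_s[G_\rho]\,dm.$$
*Then*
$$\big\|\max_i\sup_u|Q_i(u)|\big\|_p\le C_pM,\qquad\|\operatorname{rms}(\Delta Q)\|_2\le CM\big(I^{-1/2}+\Delta/T^{3/2}\big).$$
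*The last summand can be omitted if $\gamma\equiv0$ and $X=\bar x$ in every term.*

*Proof.* We use versions of the conditional expectations that are continuous in $w$. Since $\operatorname{Re}\Psi\le0$ and $|\partial_w\phi(y)|\le Uy^2$, the variable
$$\Gamma=\sup_{|w|\le U}\big(|f_\rho e^{\Psi_\rho}|+|\partial_w(f_\rho e^{\Psi_\rho})|\big)$$
satisfies $\|\Gamma\|_p\lesssim1$ for all $p$. Put $\Xi=\int\Gamma\,dm$. Then $\|\Xi\|_p\le C_pM$ and $\sup_w|Q_s|\le\mathbb E_s[\Xi]$. Doob's inequality gives the first bound.

For the second, we separate the change of frequency from the change of time.

**Change of frequency.** The normalized frequency $w_i=u\sqrt{T/T_i}$ satisfies $|w_i|\le U$ and $|w_{i-1}-w_i|\le U\Delta/T$. Moreover,
$$\sup_w\big|\partial_w(e^{-\mathrm iv\bar x_s}G_\rho)\big|\le\Gamma\big(1+|X_\rho-\bar x_s|/\sqrt T\big).$$
The right side has $L^2$-norm $\lesssim T^{-1/2}$. So replacing $w_i$ by $w_{i-1}$ in $Q_{t_i}$ costs at most $CM\Delta/T^{3/2}$ in $L^2$, with the supremum over $u$ inside the norm.

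If $\gamma\equiv0$ and $X=\bar x$, then $\|X_\rho-\bar x_s\|_4\le C\sqrt T$. The cost is then at most $CM\Delta/T\le CKMI^{-1/2}$.

**Change of time.** Let $s=t_i$, $s'=t_{i-1}$ and $d_i=\mathbb E_{s'}-\mathbb E_s$. At a common frequency,
$$\begin{aligned}
Q_{s'}-Q_s={}&e^{-\mathrm iv\bar x_{s'}}\int\mathbf 1_{\{\rho>s'\}}\,d_iG_\rho\,dm\\
&+(e^{-\mathrm iv\bar x_{s'}}-e^{-\mathrm iv\bar x_s})\int\mathbf 1_{\{\rho>s'\}}\mathbb E_s[G_\rho]\,dm\\
&-e^{-\mathrm iv\bar x_s}\int\mathbf 1_{\{s<\rho\le s'\}}\mathbb E_s[G_\rho]\,dm.
\end{aligned}\tag{5.3}$$
It suffices to bound each line by $CM$ in the norm
$$\mathcal N(\xi)=\Big(\sum_{i=1}^I\mathbb E\sup_{|w|\le U}|\xi_i|^2\Big)^{1/2}.$$

For the third line, the intervals $(s,s']$ are disjoint. The sum over $i$ of the $L^2$-norms is thus at most $\int\|\Gamma\|_2\,dm\le CM$.

The second line is bounded by $UT^{-1/2}|x_{s'}-x_s|\,\mathbb E_s[\Xi]$. The conditional Itô isometry gives $\|\mathbb E_s[(x_{s'}-x_s)^2]\|_2\le C\Delta$. Conditioning on $\mathcal F_s$, we bound the second moment of this line by $C(\Delta/T)\|\Xi\|_4^2$. Now sum over $i$ and use $I\Delta\le KT$.

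For the first line, suppose first that $G$ has depth $0$, and put $\tilde G(w)=e^{-\mathrm ivX_{s_0}}G_\rho$. The factor we removed is $\mathcal F_{s_0}$-measurable, so $|d_iG_\rho|=|d_i\tilde G|$. Since $X$ is tame of depth $1$, the variable $y=(X_\rho-X_{s_0})/\sqrt T$ satisfies $\|y\|_2\lesssim1$. By Hölder's inequality,
$$\|\tilde G(w)-\tilde G(w')\|_2\le|w-w'|\,\|\Gamma\|_2+2|w-w'|^{3/4}\|y\|_2^{3/4}\|\Gamma\|_8\lesssim|w-w'|^{3/4}.$$
Lemma A.2 gives $\mathcal N(dG_\rho)\lesssim1$.

If $G$ has depth $-1$, then $\sqrt T\,G_\rho$ is Lipschitz in $w$ in $L^2$, with constant $\lesssim1$. The same lemma gives $\mathcal N(dG_\rho)\lesssim T^{-1/2}$. In either case, Minkowski's inequality bounds the first line of (5.3) by $CM$. ∎

*Proof of Theorem 3.1.* Integrated over $r$, the three masses in Proposition 5.1 become $T^H$, $T^{2H}$ and $T$. Since $T\le T^{2H}$, induction shows that $\mathcal S_k$ has depth $N-k$ and mass $T^{kH}$ for $k\le N$.

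For a mixture $\mathcal S$, write $\mathcal S^\#_s=\int\mathbf 1_{\{\rho>s\}}\mathbb E_s[G_\rho]\,dm$. By (5.1) and Fubini's theorem, for $k<N$,
$$\mathcal S_k^\#=e^{\mathrm iv\bar x}\Lambda^{(k)}+(\mathcal G_1\mathcal S_k)^\#+(\mathcal G_2\mathcal S_k)^\#.$$
Sum over $k<n$, and use (3.5) and $\mathcal S_0^\#=e^{\mathrm iv\bar x}L$. The sum telescopes to
$$R^n=e^{-\mathrm iv\bar x}\big(\mathcal S_n+\mathcal G_2\mathcal S_{n-1}\big)^\#.$$

The mixture on the right splits into two parts. One has depth at least $0$ and mass $T^{nH}$. The other comes from the last summand of $\mathcal G_2\mathcal S_{n-1}$. It has depth at least $-1$ and mass $T^{(n-1)H+1}\le T^{nH}\sqrt T$. Proposition 5.2 applies to both with $M=T^{nH}$. If $\gamma\equiv0$, all $Y^e$ and $j^X$ vanish, so $X=\bar x$ in every term. ∎

*Proof of Proposition 3.2.* All $Y^e$ are deterministic constants. Hence every $X$ equals $\bar x$ plus a constant, and $\psi^X=\psi$. Also, $\Psi$ is linear in the remaining data. It follows that $\mathcal G_1$ replaces the prefactor $f$ by $\mathcal Cf+f\,\mathcal C\Psi$, where $\Psi$ is the enlarged exponent. Applied to $\mathcal S_0$, this gives (3.8).

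In Example 2.2, fix $r$ and put $y=\tau-r$. All terms of $\mathcal S_0$ and $\mathcal S_1$ with date after $r$ have enlarged exponent $y\psi$. The prefactors of those in $\mathcal S_1$ integrate to $\frac12y^2\mathcal C\psi$. So the part of $\mathcal S_2$ with date $r$ is $e^{\mathrm iv\bar x+y\psi}$ times
$$\frac{y^2}2\mathcal C^2\psi+\frac{y^3}2(\mathcal C\psi)^2+yb^\psi+\frac{y^2}2c^\psi\cdot c^\psi+\int e^{\mathrm iv\gamma}\big(e^{yj^\psi}-1-yj^\psi\big)\lambda\,dF.$$
Freezing multiplies this by $e^{(r-s)\psi}$. Integrating over $y\in(0,h)$ and adding $\Lambda^{(0)}+\Lambda^{(1)}=e^{h\psi}(1+\frac12h^2\mathcal C\psi)$ gives (3.9). ∎

*Proof of Theorem 3.3.* Let $W$ and $B$ be independent Brownian motions generating the filtration. Put
$$\varepsilon_i=\operatorname{sign}(B_{t_{i-1}}-B_{t_i}),\qquad\zeta=I^{-1/2}\sum_{i=1}^I\varepsilon_i.$$
Then $\zeta$ is $\mathcal F_t$-measurable. By Khintchine's inequality, it is bounded in every $L^p$, uniformly in $I$. Define
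$$f^0_r=\mathbf 1_{\{r>t\}},\qquad f^k_r=\int_t^{r\vee t}\kappa(r-y)f^{k-1}_y\,dW_y,\qquad x^\pm_r=\int_0^r(1\pm\zeta f^N_y)\,dW_y.$$

Forecast $\zeta f^0_r$ at time $s$ by $\zeta\mathbf 1_{\{s>t\}}$. For $k\ge1$, forecast $\zeta f^k_r$ by stopping the integral. By induction and the Burkholder–Davis–Gundy inequality, the forecast of $\zeta f_r^k$ has depth $k$. All these forecasts vanish for $s\le t$. This proves properties 1 and 2.

Let $Z=\int_t^\tau f^N_y\,dW_y$ and $v_i=u/\sqrt{T_i}$. By independence,
$$L^\pm_i(u)=\mathbb E_{t_i}[g_i(\pm\zeta)],\qquad g_i(y)=\mathbb E\big[e^{\mathrm iv_i(W_\tau-W_{t_i}+yZ)}\big].$$
The Itô isometry gives $|g_i''|\le v_i^2\|Z\|_2^2\le CT^{2NH}$. The chaos expansion of $e^{\mathrm iv_i(W_\tau-W_{t_i})}$ gives
$$g_i'(0)=e^{-u^2/2}(\mathrm iv_i)^{N+2}\int_{t<y_0<\dots<y_N<\tau}\prod_{k=1}^N\kappa(y_k-y_{k-1})\,dy.$$
The integral is a positive multiple of $T^{N(H+1/2)+1}$. Since $T_i\le(K+1)T$, we get $|g_i'(0)|\ge c'T^{NH}$ for some $c'>0$.

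The sign $\varepsilon_i$ is $\mathcal F_{t_{i-1}}$-measurable and independent of $\mathcal F_{t_i}$. Averaging over its two values and using the bound on $g''_{i-1}$, we obtain
$$\mathbb E[\varepsilon_i\Delta_iL^\pm(u)]=\mathbb E[\varepsilon_i\,g_{i-1}(\pm\zeta)]=\pm I^{-1/2}\big(g_{i-1}'(0)+O(T^{2NH})\big).$$
Subtracting the two identities proves property 3. ∎

*Proof of Proposition 3.4.* In both models the deeper layers of $x$ vanish. The intensity and its coefficients are bounded Lipschitz functions of $B$. This verifies parts 1 and 2 of Assumption 1 of CT. Part 3 is trivial in (b). In (a), it holds with
$$\lambda_{t,t'}(s,z)=2+\sin(B_t+B_{s\vee t'}-B_{t'}).$$

Let $q(v,y)$ be the Lévy exponent of the jumps when $B=y$. In (a),
$$q(v,y)=(2+\sin y)\varphi(v),\qquad\varphi(v)=\int_{-1}^1\frac{\cos vz-1}{z^2}\,dz=-\pi|v|+O(1),$$
and $\varphi'$ is bounded. In (b), $q(v,y)=e^{\mathrm ivy}-1-\mathrm ivy$.

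Given $B$, the process $x$ has independent increments. Hence $L_i(u)=e^{-u^2/2}P(T_i,B_{t_i})$, where
$$P(h,y)=\mathbb E\exp\Big(h\int_0^1q\big(u/\sqrt h,\,y+\sqrt h\,B_\theta\big)d\theta\Big).$$

The exponent has nonpositive real part. Let $h\in[T,2T]$ and let $y$ be bounded. In $L^2$, the exponent and its first $y$-derivative are $O(\sqrt T)$. Its second $y$-derivative is $O(1)$, and its $h$-derivative is $O(T^{-1/2})$. As $\Delta=T^4$, Taylor's formula gives
$$\Delta_1L(u)=e^{-u^2/2}\,\partial_yP(T,B_{t_1})\,(B_t-B_{t_1})+O_p(T^3).$$
With $v=u/\sqrt T$ and $\vartheta=\int_0^1e^{-u^2\theta/2}d\theta<1$, we have
$$\partial_yP(T,y)=O(T)+\begin{cases}-\pi u\sqrt T\cos y&\text{in (a)},\\ \mathrm iu\sqrt T\,(\vartheta e^{\mathrm ivy}-1)&\text{in (b)}.\end{cases}$$

No coefficient jumps or is correlated with $W$, so the correction terms in equation (3.3) of CT vanish. Their leading part is therefore the increment of
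$$\exp\big(-u^2/2+T_i\,q(u/\sqrt{T_i},B_{t_i})\big),$$
except that in (a) the value $B_{t_1}$ is used at both ends. The same Taylor expansion applies to it, with slope $0$ in (a) and slope $\mathrm iu\sqrt T(e^{\mathrm ivy}-1)+O(T)$ in (b).

Up to $O_p(T^3)$, the modulus of the difference is thus $e^{-u^2/2}u\sqrt T\,|B_t-B_{t_1}|$, multiplied by $\pi|\cos B_{t_1}|$ in (a) and by $1-\vartheta$ in (b). Divided by $T^{5/2}$, it converges in law to a strictly positive random variable. ∎

*Proof of Theorem 4.1.* Put
$$V(r)=|\sigma(r)|^2+\int\gamma(r,z)^2\lambda(r,z)F(dz).$$
This process has depth $1$, so $\mathbb E\sup_sV(r)_s\le C$ by Doob's inequality. Moreover,
$$\min_i\inf_u|\Lambda^{(0)}_i(u)|\ge\exp\Big(-\frac{U^2}{2T}\int_{s_0}^\tau\sup_sV(r)_s\,dr\Big).$$
By (3.6) with $n=1$, it follows that $\max_i\sup_u|L_i(u)|^{-1}=O_p(1)$.

Now $\log|L|-\log|\Lambda|=-\log|1-R^N/L|$, and $R^N/L$ tends to zero uniformly in probability. The first claim follows from (3.6). We also obtain
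$$|E_i|\le O_p(1)\big(|\Delta_iR^N|+|R^N_i|\,|\Delta_iL|\big),$$
with one factor $O_p(1)$ for all $i$ and $u$. Apply (3.6) with $n=N$, and (3.7) with $n=N$ and $n=0$. ∎

*Proof of Corollary 4.2.* Apply Theorem 4.1 with $N=2$ and $\delta=I^{-1/2}$.

We first remove $\Lambda^{(1)}$. By (3.8),
$$\Lambda^{(1)}_s/\Lambda^{(0)}_s=w^2P_s+\mathrm iw^3\tilde P_s,$$
where $P$ comes from the drift in $\psi$ and $\tilde P$ from the variance. Both are real and have the form $\int\mathbf 1_{\{\rho>s\}}f_s\,dm$, with $f$ of depth $1$ and date $\rho$. Their masses are $T^{H+1/2}\le T^{2H}$ and $T^H$, respectively.

Split each $f$ into its martingale and drift parts. Doob's inequality and orthogonality of martingale increments show that such an integral of mass $M$ has supremum $O_p(M)$, and that its increments have root mean square $O_p(MI^{-1/2})$. Recall also that $|w_{i-1}-w_i|\le U\Delta/T$. Hence the increments of
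$$\log\big|1+\Lambda^{(1)}/\Lambda^{(0)}\big|=\tfrac12\log\big((1+w^2P)^2+w^6\tilde P^2\big)$$
have root mean square $O_p(T^{2H}I^{-1/2})$.

It remains to treat $-2u^{-2}\log|\Lambda^{(0)}_i(u)|=\bar V_{t_i}$, where
$$\bar V_s=\frac1{\tau-s}\int_s^\tau\sigma(r)_s^2\,dr.$$
For $s\le t$, Itô's formula gives
$$d\bar V_s=\Big(\frac{\bar V_s-\sigma_s^2}{\tau-s}+\frac{|\eta_s|^2(\tau-s)^{2H-1}}{2H}\Big)ds+\frac2{\tau-s}\Big(\int_s^\tau\sigma(r)_s\,\kappa(r-s)\,dr\Big)\eta_s\cdot dW_s.$$
By the Burkholder–Davis–Gundy inequality,
$$\|\sigma(r)_s-\sigma_s\|_p\le C_p\Big(\int_0^s\big(\kappa(r-y)-\kappa(s-y)\big)^2dy\Big)^{1/2}\le C_pT^H.$$
So the drift of $\bar V$ is $O(T^{H-1})$ in $L^2$. Its Brownian coefficient is $\frac2{H+1/2}(\tau-s)^{H-1/2}\sigma_s\eta_s$, up to $O(T^{2H-1/2})$ in $L^2$. Integrating over $[t_i,t_{i-1}]$ completes the proof. ∎

## Appendix: Proof of Technical Results

**Lemma A.1.** *Families of depth $n$ are closed under restriction to an earlier date, sums, multiplication by deterministic factors of modulus $\lesssim1$, and admissible integrals at a common date. These operations preserve tameness if the factors are real, and positivity if the factors are nonnegative.*

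*Under Assumption A and for $n\le N$, families of depth $n$ are also closed under products, and the square of a real family is positive.*

*Proof.* We use induction on $n$. The case $n=0$ follows from the inequalities of Minkowski and Hölder.

Restriction to $\rho'<\rho$ multiplies the normalized coefficients by powers of $\kappa(\rho-r)/\kappa(\rho'-r)\le1$. For the linear operations, apply the same operation to the forecasts. Integrals commute with stochastic integration because $\kappa^2$ is integrable and the martingale parts have $L^2$-norm $\lesssim1$. Tameness and positivity pass through the same induction.

For a product, Itô's formula allows us to take, on $[s_0,r]$,
$$c^{fg}=fc^g+gc^f,\qquad j^{fg}=fj^g+gj^f+j^fj^g,$$
$$b^{fg}=fb^g+gb^f+c^f\cdot c^g+\int j^fj^g\lambda\,dF.$$
Divide these by $\kappa(\rho-r)$, $J(z)$ and $\kappa(\rho-r)^2$, respectively. The results have depth $n-1$ by the induction hypothesis, because $\kappa\ge1$, $J(z)\lesssim1$ and $J^2dF$ is admissible.

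These rules are symmetric and bilinear. Hence $f^2+j^{f^2}=(f+j^f)^2$, with the same forecasts on both sides. Positivity of squares follows by induction. ∎

**Lemma A.2.** *Let $\xi$ be a square-integrable random element of $C([-U,U];\mathbb C)$ such that*
$$\|\xi(w)\|_2\le1,\qquad\|\xi(w)-\xi(w')\|_2\le|w-w'|^{3/4}.$$
*Then, with $d_i=\mathbb E_{t_{i-1}}-\mathbb E_{t_i}$,*
$$\sum_{i=1}^I\mathbb E\sup_w|d_i\xi(w)|^2\le C,$$
*where $C$ depends only on $U$.*

*Proof.* We use the embedding of the fractional Sobolev space $W^{2/3,2}$ into the continuous functions (Di Nezza, Palatucci and Valdinoci, 2012, Theorem 8.2). For continuous $g$ on $[-U,U]$, it gives
$$\sup|g|^2\le C\int|g(w)|^2dw+C\iint\frac{|g(w)-g(w')|^2}{|w-w'|^{7/3}}\,dw\,dw'.$$
Apply this to $g=d_i\xi$, take expectations and sum over $i$. By orthogonality, $\sum_i\|d_iZ\|_2^2\le\|Z\|_2^2$ for every $Z\in L^2$. The sum is therefore at most
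$$C+C\iint|w-w'|^{-5/6}\,dw\,dw'<\infty.\qquad∎$$
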